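\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bl}{\bar{l}}

\title{Analysis of the Join the Shortest Orbit Queue\\ with General Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server retrial system with compound Poisson arrivals in which blocked jobs join the shorter of two orbits. Its equilibrium distribution is obtained as an explicit compensation series. If the two retrial rates are equal or sufficiently close, the service time and the batch size may have any distributions with finite mean. Arbitrary retrial rates are covered when these distributions have finite variance. The series converges faster than geometrically, uniformly over all states. For rational transforms, each of its terms is a finite sum of product forms, possibly with polynomial factors.
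\end{abstract}

\section{Introduction}
This paper deals with the \textit{join the shortest orbit queue} system of Dimitriou \cite{dim}. A single server has no waiting room. A job that cannot be served on arrival is placed in the shorter of two orbits, and each non-empty orbit tries to seize the server at a constant rate. The main theorem of \cite{dim} expresses the equilibrium distribution as a geometrically convergent series of product forms. It assumes exponential service times, single arrivals, equal retrial rates and fair tie-breaking. Our aim is to remove these four assumptions.

For two exponential servers without retrials, the join the shortest queue (JSQ) problem was solved with generating functions in \cite{king,flatto,cohen}, and with the compensation method (CM) by Adan, Wessels and Zijm \cite{awz1,awz2}. The CM was later extended to Erlang servers under shortest expected delay routing \cite{aw}, to Erlang arrivals \cite{akl}, and to shortest expected delay routing with unequal servers \cite{selen}. All these models have finitely many phases. In the asymmetric models \cite{awz2,selen}, the series is in general used only outside a finite set of states, and a linear system gives the remaining probabilities. Dester, Fricker and Tibi \cite{dft} expressed all probabilities of the Markovian JSQ model through those on the axes. For the retrial model with exponential service, unequal retrial rates and dedicated streams, \cite{dim2} gives tail asymptotics and approximations. We are not aware of an exact solution of the retrial model beyond the case treated in \cite{dim}.

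\paragraph{Fundamental contribution:} Theorem \ref{main} gives the stability condition and the equilibrium distribution for general service times, batch arrivals and any tie-breaking probabilities. When the retrial rates are equal, or satisfy condition (B) below, only finite means are required, so heavy tails are allowed. For other retrial rates we require finite second moments; without them that case is left open. The $\nu$-th term of our series is $O(C^{\nu}/\sqrt{\nu!})$, uniformly over the states. Under (B), or with exponential moments, it is $O(q^{\nu^2})$ for some $q<1$. Thus the rate of convergence improves on \cite{dim} even for the model studied there.

We keep the idea of the CM \cite{awz1}, which is to correct the errors on two boundaries in turn, and we modify it in two ways. First, each step compensates a whole sequence rather than one product form. Only one root of the kernel equation per orbit is then needed, whatever the service time distribution. Second, each step adds a suitable multiple of the initial solution, and this forces convergence. The multiples are the coefficients of a Fredholm determinant, and we estimate them by Fredholm's classical argument \cite{fred}.

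\paragraph{Application oriented contribution:} In the relay networks that motivate \cite{dim}, the orbits are relays and a service is a packet transmission. The present results allow packets of fixed length, bursty sources and relays of different speeds. With zero service times the model becomes the ordinary JSQ system with two exponential servers and batch arrivals, whose jobs are routed one by one. That system is therefore solved under the same conditions.

Section \ref{sec:model} introduces the model and the necessary condition for stability. Section \ref{sec:pre} collects facts about the kernel equation. The solution is constructed in Section \ref{sec:cm}, which ends with the main theorem, and Section \ref{sec:num} contains an example.

\section{Model description and stability condition}\label{sec:model}
Batches arrive according to a Poisson process of rate $\lambda>0$. The batch size has generating function $G$, with $G(0)=0$. Service times are i.i.d.\ with Laplace--Stieltjes transform $\beta$, and may be zero. Both distributions have finite mean. If a batch finds the server idle, one of its jobs enters service. All other arriving jobs are sent, one at a time, to the shorter orbit. At a tie a job joins orbit $l\in\{1,2\}$ with probability $p_l\in[0,1]$, where $p_1+p_2=1$. While the server is idle, a non-empty orbit $l$ sends it a job at rate $\alpha_l>0$. Put
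\begin{gather*}
\bl=3-l,\qquad \alpha=\alpha_1+\alpha_2,\qquad \omega_l=\alpha_l/\alpha,\qquad \Lambda=\lambda+\alpha,\\
K(z)=\beta(\lambda-\lambda G(z)),\qquad J(z)=\frac{K(z)G(z)}{z},\qquad a=K'(1),\qquad \rho=a+\frac{\lambda J'(1)}{\alpha}.
\end{gather*}
Here $K=\sum K_nz^n$ counts the jobs routed during a service started by a retrial, and $J=\sum J_nz^n$ does so for a service started by an arrival. Note that $K_0>0$. We exclude the trivial case $J\equiv1$, so $\rho>a$. We shall refer to the following conditions.
\begin{itemize}
\item[(B)] $|\alpha_1-\alpha_2|<\rho\alpha$. This always holds if $\alpha_1=\alpha_2$.
\item[(M2)] The service time and the batch size have finite second moments.
\item[(ME)] The service time and the batch size have a finite exponential moment.
\end{itemize}

Let $R$ be the stochastic matrix on $\mathbb{Z}_+^2$ that routes one job. For a row vector $u$, put $u^{\downarrow}(i,j)=\alpha_1u(i+1,j)+\alpha_2u(i,j+1)$. Observed only while the server is idle, the orbit lengths $(Q_1,Q_2)$ form a Markov process. Its uniformized transition matrix $P$ is given by
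\begin{equation}\label{P}
\Lambda\,uP=\lambda\,uJ(R)+u^{\downarrow}K(R)+(\alpha_11_{\{i=0\}}+\alpha_21_{\{j=0\}})\,u .
\end{equation}
It is irreducible, because $J\not\equiv1$ and $K_0>0$. A transition lowers $i+j$ by at most one, so $uP$ is defined for every real function $u$.

The system regenerates when it empties, and services have finite mean. Hence it is stable if and only if $P$ is positive recurrent. In that case $u(i,j)=\PP(Q_1=i,Q_2=j,\text{idle})$ solves $u=uP$, and
\begin{equation}\label{busy}
\PP(Q_1=i,Q_2=j,\text{busy})=\big[(\lambda\,uG_-(R)+u^{\downarrow})\,\Gamma(R)\big](i,j),
\end{equation}
where $G_-=G/z$ and $\Gamma=(1-K)/(\lambda-\lambda G)$. Indeed, the first factor is the rate at which services start with given orbit lengths. The $n$-th coefficient of $\Gamma$ is the mean time within a service during which exactly $n$ further jobs have arrived. It therefore suffices to find $u$.

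Write $u_1(m,M)=u(m,M)$ and $u_2(m,M)=u(M,m)$. For $0\le m\le M-2$, the equation $u=uP$ reads
\begin{equation}\label{wedge}
(\Lambda-\alpha_l1_{\{m=0\}})u_l(m,M)=\sum_{i=0}^m\Big\{\lambda J_{m-i}u_l(i,M)+K_{m-i}\big[\alpha_lu_l(i+1,M)+\alpha_{\bl}u_l(i,M+1)\big]\Big\}.
\end{equation}
For $m=M-1$ the right side has the additional term $p_{\bl}\,O_M$. Here $O_M$ is the total weight of the transitions in which the last routed job finds the orbits in state $(M-1,M-1)$. We only use that $O_M$ does not depend on $l$. Define the formal power series
\begin{gather*}
N(z)=\sum_{i,j}u(i,j)z^{i+j},\qquad B(z)=\sum_l\omega_l\sum_{n\ge0}u_l(0,n)z^n,\\
\Pi(z)=\sum_{n\geq 0}\pi_nz^n=\frac{\alpha(z-K(z))}{\Lambda z-\lambda zJ(z)-\alpha K(z)} .
\end{gather*}
With $\bar K=(1-K)/(1-z)$ and $\bar J=(1-J)/(1-z)$, we have
\begin{equation}\label{Pi}
\frac1{\Pi(z)}=1-\frac{\lambda z\bar J(z)}{\alpha(1-\bar K(z))}.
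\end{equation}

\begin{proposition}\label{total}
For any function $u$, the sum of $uP-u$ over every line $i+j=L$ vanishes if and only if $N=\Pi B$.
\end{proposition}
\begin{proof}
The matrix $R$ raises $i+j$ by one. By \eqref{P}, the sums of $\Lambda(uP-u)$ therefore have generating function $\lambda JN+\alpha K(N-B)/z+\alpha B-\Lambda N$.
\end{proof}

\begin{proposition}\label{nec}
If the system is stable, then $\rho<1$, $N(1)=1-a$ and $B(1)=1-\rho$.
\end{proposition}
\begin{proof}
Proposition \ref{total} and \eqref{Pi} give $\alpha(1-\bar K)(N-B)=\lambda z\bar JN$. At $z=1$ this is
\[
(1-a)(N(1)-B(1))=(\rho-a)N(1)>0.
\]
Since $0<B(1)\le N(1)$, we get $a<1$ and $\rho<1$. Services start at rate $\lambda N(1)+\alpha(N(1)-B(1))=\lambda G'(1)N(1)/(1-a)$. So the server is busy with probability $aN(1)/(1-a)$. This equals $1-N(1)$, and both values follow.
\end{proof}

From now on, until the statement of Theorem \ref{main}, we assume that $\rho<1$ and that (B) or (M2) holds. Stability is not assumed; it will follow from the construction. The constants $C<\infty$ and $q<1$ depend only on the model and may change from line to line.

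\section{Preliminary results}\label{sec:pre}
Let $\W$ be the algebra of power series with absolutely summable coefficients. By Wiener's lemma, $1/f\in\W$ whenever $f\in\W$ has no zero in the closed unit disc. We also use the following \emph{renewal bound}. If $f$ has non-negative coefficients, $f(0)=0$ and $f(1)\le1$, then the coefficients of $\sum_{n\ge0}f^n$ are renewal probabilities, and so lie in $[0,1]$. In particular, \eqref{Pi} gives
\[
0\le\pi_n\le1,\qquad \Pi(1)=\frac{1-a}{1-\rho},\qquad \Pi,\ 1/\Pi\in\W .
\]
Put
\[
D_l(z)=\Lambda z-\lambda zJ(z)-\alpha_lK(z),\qquad Y_l(z)=\frac{\alpha_{\bl}\,zK(z)}{D_l(z)}.
\]

\begin{lemma}\label{root}
The kernel equation
\begin{equation}\label{kernel}
\Lambda x=\lambda xJ(x)+K(x)(\alpha_l+\alpha_{\bl}\,\gamma x^2)
\end{equation}
has a solution $x=x_l(\gamma)\in\W$ with non-negative coefficients and the following properties.
\begin{enumerate}
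\item $\theta_l:=x_l(1)\le1$, and $\theta_l<1$ if and only if $\alpha_l-\alpha_{\bl}<\rho\alpha$. Hence $\theta_1\theta_2<1$, and (B) means that both $\theta_l$ are below one.
\item For $|\gamma|\le1$ we have $x_l(\gamma)\neq0$, $K(x_l(\gamma))\ne0$ and $\operatorname{Re}(1/x_l(\gamma))>0$.
\item The only zero of $D_l$ in the closed unit disc is $x_l(0)\in(0,1)$, and it is simple.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Divided by $\Lambda$, the right side of \eqref{kernel} is a probability generating function in $(x,\gamma)$. Let $x_l$ be the limit of its iterates in $x$, started at $0$; these increase coefficientwise. Then $\theta_l$ is the extinction probability of a Galton--Watson process. Its offspring mean is $1+(\rho\alpha+\alpha_{\bl}-\alpha_l)/\Lambda$, and there are no offspring with positive probability. This gives the criterion.

2. As $K_0>0$, zero is not a root of \eqref{kernel}. If $K(x)=0$, then $\Lambda=\lambda J(x)$, which is impossible for $|x|\le1$. Finally,
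\[
\frac{\alpha_lK_0}{x}=\Lambda-\lambda J(x)-\alpha_l\frac{K(x)-K_0}{x}-\alpha_{\bl}\,\gamma xK(x),
\]
and the right side has real part at least $\alpha_lK_0$.

3. On $|z|=1$ we have $|\lambda zJ+\alpha_lK|<\Lambda$. So $D_l$ has exactly one zero in the disc by Rouch\'e's theorem, and \eqref{kernel} at $\gamma=0$ identifies it.
\end{proof}

On the unit circle,
\[
Y_l=\frac{\alpha_{\bl}K}{\Lambda}\sum_{r\ge0}\Big(\frac{\lambda J+\alpha_lK/z}{\Lambda}\Big)^r
\]
is the generating function of a probability distribution on $\mathbb{Z}$ with mean $(\rho\alpha-\alpha_l)/\alpha_{\bl}$. Let $(\zeta_j)_{j\ge0}$ be the random walk with these steps and $\zeta_0=0$. For $m\ge0$ define
\begin{equation}\label{w}
w_l(m,j)=\begin{cases}
\displaystyle\frac1{2\pi \mathrm{i}}\oint_{|z|=1}\frac{\Pi(z)Y_l(z)^j}{z^{m+1}}\,dz=\sum_{r\ge0}\pi_r\,\PP(\zeta_j=m-r),&j\ge0,\\[2mm]
\pi_{m-j},&j\le0.
\end{cases}
\end{equation}
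Thus $0\le w_l\le1$. For $k\ge1$, let $\epsilon_k$ be the supremum of $\theta_l^{n/2}w_l(m,n-M)$ over $l\in\{1,2\}$, $n\ge0$ and $(m,M)\in\{(k,k-1),(k,k),(k+1,k-1)\}$.

\begin{lemma}\label{eps}
We have $\sum_k\epsilon_k<\infty$. Under (ME), $\epsilon_k\le Cq^k$.
\end{lemma}
\begin{proof}
Under (ME) the functions $J$ and $K$, and by \eqref{Pi} also $\Pi$, are analytic in a disc of radius greater than one. If $\theta_l<1$, we separate $n\ge k$ from $n<k$. This bounds the contribution of $l$ to $\epsilon_k$ by
\[
\theta_l^{k/2}+\sum_{n<k}\theta_l^{n/2}(\pi_{2k-1-n}+\pi_{2k-n}),
\]
which has both properties.

If $\theta_l=1$, then (B) fails, so (M2) holds. Moreover $\alpha_l>\rho\alpha$, so $\zeta$ has negative drift. Its steps have finite variance, and hence $\zeta^*=\sup_j\zeta_j$ has finite mean \cite{kw}. Let $X$ be independent of $\zeta$, with distribution $\pi/\Pi(1)$. It has finite mean by \eqref{Pi} and (M2). For every $j\in\mathbb{Z}$,
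\[
w_l(m,j)\le\Pi(1)\,\PP(X+\zeta^*\ge m),
\]
which is summable in $m$. Under (ME) there is $z>1$ with $\Pi(z)<\infty$ and $\mathbb{E}z^{\zeta_1}<1$. The last bound is then at most $z^{-m}\Pi(z)/(1-\mathbb{E}z^{\zeta_1})$.
\end{proof}

The next lemma will identify the solution that we construct.

\begin{lemma}\label{sign}
Let $u$ be a real solution of $u=uP$ with $\sum_{i+j=L}|u(i,j)|\to0$ as $L\to\infty$. If $u(0,0)\ge0$, then $u\ge0$. If $u(0,0)=0$, then $u=0$.
\end{lemma}
\begin{proof}
The function $|u|P-|u|$ is non-negative. Its sum over $\{i+j\le L\}$ is at most $\sum_{i+j=L+1}|u(i,j)|$, so it vanishes. If $u(0,0)\ge0$, then $|u|-u$ is a non-negative invariant vector that vanishes at the origin. By irreducibility it is zero. For the last claim, apply this to $u$ and to $-u$.
\end{proof}

\section{The compensation method}\label{sec:cm}
We write $u$ as a difference of two potentials along the lines $i+j=L$. This turns the equations near the diagonal into two short conditions, although the jumps are unbounded. We then compensate alternately on the diagonal and on the axes.

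\subsection{Step 1: Construction of the building blocks}
Let $I=\{1,2\}\times\{1,2,\dots\}$. \emph{Boundary data} are real vectors $b$ indexed by $\{0\}\cup I$. We write $b_l(n)$ for the entry at $(l,n)$, and put $b_1(0)=b_2(0)=b(0)$. Let $\B$ be the Banach space of boundary data with
\[
\|b\|=\sum_{v\in\{0\}\cup I}|b(v)|/s_v<\infty,\qquad s_0=1,\quad s_{(l,n)}=\theta_l^{n/2}.
\]
A \emph{potential} is a pair $A=(A_1,A_2)$ of functions of $m,M\ge0$. The function $u$ \emph{associated} with $A$ is
\begin{equation}\label{uA}
\begin{aligned}
u_l(m,M)&=A_l(m,M)-A_l(m+1,M-1),&&0\le m<M,\\
u(k,k)&=A_1(k,k)+A_2(k,k),&&k\ge0.
\end{aligned}
\end{equation}
With $c_l=p_l\alpha_l$, the errors of $A$ on the diagonal are, for $k\ge1$,
\begin{align*}
\Phi[A](k)&=A_1(k,k-1)+A_2(k,k-1),\\
\Psi[A](k)&=c_1\big[A_1(k+1,k-1)+A_2(k,k)\big]-c_2\big[A_2(k+1,k-1)+A_1(k,k)\big].
\end{align*}
Below, $[z^m]$ denotes a Laurent coefficient at $z=0$. The first part of the next proof extends the convolution formulas of \cite{dft}.

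\begin{lemma}\label{suff}
For boundary data $b$, let
\begin{equation}\label{A}
A_l(m,M)=\omega_l\,[z^m]\,\Pi(z)\Big\{\sum_{n=0}^Mb_l(n)z^{n-M}+\sum_{n>M}b_l(n)Y_l(z)^{n-M}\Big\}.
\end{equation}
If $\Phi[A]=\Psi[A]=0$, then the associated function satisfies $u=uP$, and $u_l(0,n)=b_l(n)$ for all $n\ge0$.
\end{lemma}
\begin{proof}
Since $Y_l(0)=0$, finitely many terms contribute to \eqref{A}, and $u(0,0)=b(0)$. Define $\tilde u_l(m,M)$ by the first line of \eqref{uA} for \emph{all} $m\ge0$ and $M\ge1$. We have $\omega_l\Pi\,(1-Y_l/z)=\alpha_l(z-K)/D_l$, and therefore
\[
F_M(z):=\sum_{m\ge0}\tilde u_l(m,M)z^m=\frac{\alpha_l(z-K)}{D_l}\sum_{j\ge0}b_l(M+j)Y_l^j .
\]
It follows that $F_M(0)=b_l(M)$ and
\[
D_lF_M=\alpha_l(z-K)b_l(M)+\alpha_{\bl}\,zKF_{M+1}.
\]
The coefficient of $z^{m+1}$ in this identity is \eqref{wedge} for $\tilde u_l$, for every $m\ge0$. So $uP=u$ at all states with $|i-j|\ge2$.

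The sum of $u$ over the line $i+j=L$ telescopes. It equals $A_1(0,L)+A_2(0,L)=[z^L]\Pi B$, where $\Phi[A]=0$ is used for odd $L$. By Proposition \ref{total}, $uP-u$ sums to zero over every such line. For even $L$ this gives $uP=u$ on the diagonal.

For $L=2k-1$ it gives $e_1+e_2=0$, where $e_l=\Lambda(uP-u)_l(k-1,k)$. Compare the equation of this state with \eqref{wedge} for $\tilde u_l$ at $(k-1,k)$. We obtain
\begin{align*}
e_l&=\alpha_lK_0\big[u(k,k)-\tilde u_l(k,k)\big]+p_{\bl}\,O_k\\
&=\alpha_lK_0\big[A_l(k+1,k-1)+A_{\bl}(k,k)\big]+p_{\bl}\,O_k .
\end{align*}
Hence $p_1e_1-p_2e_2=K_0\Psi[A](k)=0$. Since $p_1+p_2=1$, we conclude that $e_1=e_2=0$.
\end{proof}

For general $b$, the potential \eqref{A} grows exponentially in $m$. We shall build it from two kinds of potentials that are bounded for $m\le M+1$. For $b\in\B$, let
\begin{equation}\label{V}
V_l[b](m,M)=\omega_l\sum_{n\ge0}b_l(n)\,w_l(m,n-M).
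\end{equation}
Let $S$ be the shift on summable sequences $g=(g(k))_{k\ge1}$. For $f=\sum_r f_r\gamma^r\in\W$, put $[f(S)g](k)=\sum_rf_r\,g(k+r)$. For a pair $g=(g_1,g_2)$ of such sequences, let
\begin{equation}\label{H}
H_l[g](m,M)=\big[x_l(S)^{M+1-m}g_l\big](M+1).
\end{equation}
Negative powers are defined because $1/x_l\in\W$. If $g_l(k)=\gamma^k$, then $H_l(m,m+n)=\gamma^m\delta^{n+1}$ with $\delta=\gamma x_l(\gamma)$. Thus \eqref{H} takes the place of the product forms of the CM.

\subsection{Step 2: Construction of the formal solution}
\paragraph{Step 2a) Compensation on the diagonal:} Given $b\in\B$, put $\phi=\Phi[V[b]]$ and $\psi=\Psi[V[b]]$. By the definition of $\epsilon_k$,
\begin{equation}\label{phipsi}
|\phi(k)|+|\psi(k)|\le C\epsilon_k\|b\| .
\end{equation}
From \eqref{H},
\[
\Phi[H[g]]=g_1+g_2,\qquad \Psi[H[g]]=t_1(S)g_1-t_2(S)g_2,\qquad t_l:=\frac{c_l}{x_l}-c_{\bl}\,\gamma x_l .
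\]
The sum of $t_1$ and $t_2$ factorizes as
\[
t:=t_1+t_2=(1-\gamma x_1x_2)\Big(\frac{c_1}{x_1}+\frac{c_2}{x_2}\Big).
\]
By Lemma \ref{root}, neither factor vanishes for $|\gamma|\le1$. Hence $1/t\in\W$, and we may define $g=g[b]$ by
\begin{equation}\label{g}
g_1=t(S)^{-1}\big(t_2(S)\phi+\psi\big),\qquad g_2=t(S)^{-1}\big(t_1(S)\phi-\psi\big).
\end{equation}
Then $\Phi$ and $\Psi$ vanish on the potential $V[b]-H[g[b]]$. We denote the function associated with this potential by $U[b]$.

\paragraph{Step 2b) Compensation on the axes:} Put
\[
\kappa_l(\gamma)=\frac{x_l\cdot(1/Y_l)'(x_l)}{\omega_l\,\Pi(x_l)},\qquad x_l=x_l(\gamma).
\]
The derivative $(1/Y_l)'(z)$ is a polynomial in $z,J,K,J',K'$ divided by $z^2K^2$. So $\kappa_l\in\W$ by Lemma \ref{root}. With $g=g[b]$, define
\begin{equation}\label{T}
(Tb)_l(n)=\big[\kappa_l(S)\,x_l(S)^n g_l\big](n),\qquad (l,n)\in I.
\end{equation}

\begin{lemma}\label{axes}
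Let $b,b'\in\B$ with $b'=Tb$ on $I$, the entry $b'(0)$ being arbitrary. Then $V[b']-H[g[b]]$ is the potential \eqref{A} of the data $b'$.
\end{lemma}
\begin{proof}
Fix $l$ and $m$, and drop the index $l$. For $j\ge1$, the only poles in the disc of the integrand in \eqref{w} are $0$ and $x(0)$. Hence
\[
w(m,j)=[z^m]\Pi Y^j+r_j,\qquad r_j=\operatorname*{Res}_{z=x(0)}\Pi(z)Y(z)^jz^{-m-1}.
\]
So we must show that $\omega\sum_{j\ge1}r_j\,(Tb)(M+j)=H(m,M)$.

The function $1/Y$ has a simple zero at $x(0)$. Let $\eta$ be its local inverse. The substitution $z=\eta(\delta)$ in the residue gives
\[
\sum_{j\ge1}r_j\delta^{j-1}=\Pi(\eta(\delta))\,\eta'(\delta)\,\eta(\delta)^{-m-1}.
\]
Equation \eqref{kernel} says that $1/Y(x)=\gamma x$, so $\eta(\gamma x)=x$ for small $\gamma$. By the definition of $\kappa$, we obtain the power series identity
\[
\omega\kappa\sum_{j\ge1}r_j\,\gamma^{j-1}x^{M+j}=x^{M+1-m}.
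\]
Replace $\gamma$ by $S$, apply both sides to $g$, and evaluate at $M+1$. This is the required equality, provided that the order of summation may be changed. Now $(r_j)$ is bounded, since $r_j=w(m,j)$ for $j>m$. The coefficients of $\sum_j(\gamma x)^{j-1}$ are at most one, $\kappa x^{M+1}\in\W$, and $g$ is summable. So all the sums converge absolutely.
\end{proof}

Taking $b'=b$ and applying Lemma \ref{suff}, we arrive at the following criterion.

\begin{proposition}\label{fixed}
If $b\in\B$ and $b=Tb$ on $I$, then $U[b]$ solves $u=uP$ and takes the values $b$ on the axes.
\end{proposition}

\paragraph{Step 2c) The series:} We start from the unit vector $b^{(0)}=\mathbf{1}_0$. Then $V_l(m,M)=\omega_l\pi_{m+M}$, so $\phi(k)=\pi_{2k-1}$ and $\psi(k)=(c_1-c_2)\pi_{2k}$. We now repeat Steps 2a) and 2b). By Lemma \ref{axes}, the entry at $0$ may be chosen freely in every round. Let $(T_{vv'})$, with $v\in I$ and $v'\in\{0\}\cup I$, be the matrix of $T$. For $\nu\ge1$ we take
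\begin{equation}\label{rec}
b^{(\nu)}=Tb^{(\nu-1)}\ \text{ on }I,\qquad b^{(\nu)}(0)=d_\nu:=(-1)^\nu\sum_{E\subset I,\ |E|=\nu}\det(T_{vv'})_{v,v'\in E},
\end{equation}
and we put $d_0=1$. The formal solution is $\sum_{\nu\ge0}u^{(\nu)}$, where $u^{(\nu)}=U[b^{(\nu)}]$.

\subsection{Step 3: Absolute convergence and normalization}
We first bound the maps $T$ and $U$. We then show that the series converges and that its sum is not zero.

\begin{lemma}\label{rows}
There are numbers $\tau_v$ with $\sum_{v\in I}\tau_v<\infty$ such that $|(Tb)(v)|\le\tau_vs_v\|b\|$ for all $b\in\B$. Under (B) or (ME), we may take $\tau_{(l,n)}\le Cq^n$.
\end{lemma}
\begin{proof}
By \eqref{phipsi}, \eqref{g} and \eqref{T},
\[
|(Tb)_l(n)|\le\|b\|\,\big[x_l(S)^n\epsilon'\big](n),\qquad \epsilon'=f(S)\epsilon,
\]
for a fixed $f\in\W$ with non-negative coefficients. By Lemma \ref{eps}, $\epsilon'$ is summable, and $\epsilon'_k\le Cq^k$ under (ME).

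If $\theta_l<1$, then $[x_l(S)^n\epsilon'](n)\le C\theta_l^n$, and we take $\tau_{(l,n)}=C\theta_l^{n/2}$. If $\theta_l=1$, we take $\tau_{(l,n)}=[x_l(S)^n\epsilon'](n)$, which is at most $\sup_{k\ge n}\epsilon'_k$. The renewal bound for $\gamma x_l$ gives $\sum_n\tau_{(l,n)}\le\sum_k\epsilon'_k$.
\end{proof}

\begin{lemma}\label{Ubound}
For $b\in\B$ and $u=U[b]$, we have $\sup|u|\le C\|b\|$, and $\sum_{i+j=L}|u(i,j)|\to0$ as $L\to\infty$. Under (B), also $\sum_{i,j}|u(i,j)|\le C\|b\|$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{appA}.
\end{proof}

\begin{proposition}\label{conv}
We have $\|b^{(\nu)}\|\le C^{\nu+1}/\sqrt{\nu!}$. Under (B) or (ME), $\|b^{(\nu)}\|\le Cq^{\nu^2}$.
\end{proposition}
\begin{proof}
We claim that for $v\in I$ and $\nu\ge1$,
\begin{equation}\label{minor}
b^{(\nu)}(v)=(-1)^{\nu-1}\sum_{|E|=\nu-1}\mathcal{D}(v,E),\qquad
\mathcal{D}(v,E):=\det\begin{pmatrix}T_{v0}&T_{vE}\\T_{E0}&T_{EE}\end{pmatrix}.
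\end{equation}
Note that $\mathcal{D}(v,E)=0$ if $v\in E$. By Lemma \ref{rows}, $|T_{vv'}|s_{v'}/s_v\le\tau_v$. Hadamard's inequality therefore bounds every $\nu\times\nu$ minor of this rescaled matrix by $\nu^{\nu/2}$ times the product of the $\tau_v$ over its rows. So the sums in \eqref{rec}, in \eqref{minor} and in the following induction converge absolutely.

For $\nu=1$, \eqref{minor} says that $b^{(1)}(v)=T_{v0}$. Expansion along the first row gives
\[
\mathcal{D}(v,E)=T_{v0}\det T_{EE}-\sum_{v'\in E}T_{vv'}\,\mathcal{D}(v',E\setminus\{v'\}).
\]
Sum over $|E|=\nu$ and multiply by $(-1)^\nu$. By induction, the right side becomes $T_{v0}d_\nu+\sum_{v'\in I}T_{vv'}b^{(\nu)}(v')=b^{(\nu+1)}(v)$. This proves \eqref{minor}. It follows that
\[
\|b^{(\nu)}\|\le(\nu+1)\nu^{\nu/2}\sigma_\nu,\qquad \sigma_\nu:=\sum_{|E|=\nu}\prod_{v\in E}\tau_v\le\frac{(\sum_v\tau_v)^\nu}{\nu!}.
\]
Since $\nu^\nu\le e^\nu\nu!$, the first bound follows.

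Suppose now that $\tau_{(l,n)}\le Cq^n$. Every set $E$ of size $\nu$ has $\sum_{(l,n)\in E}n\ge\nu^2/4$. Writing $q^n=q^{n/2}q^{n/2}$, we get $\sigma_\nu\le q^{\nu^2/8}C^\nu/\nu!$. This gives the second bound.
\end{proof}

\begin{proposition}\label{nonzero}
The sum $\Delta=\sum_{\nu\ge0}d_\nu$ is not zero.
\end{proposition}
\begin{proof}
Let $T^\circ$ be $T$ regarded as an operator on $\{b\in\B:b(0)=0\}$. Suppose that $b=T^\circ b$. By Proposition \ref{fixed}, $U[b]$ solves $u=uP$ and vanishes at the origin. Lemmas \ref{Ubound} and \ref{sign} give $U[b]=0$, and so $b=0$. Thus $1-T^\circ$ is injective.

Enumerate $I$ as $1,2,\dots$, and let $T_r$ be $T^\circ$ with all rows after the $r$-th replaced by zero. Then $\|T^\circ-T_r\|\le\sum_{v>r}\tau_v\to0$. Hence $T^\circ$ is compact, and $1-T^\circ$ is invertible by the Fredholm alternative. For large $r$, the operators $1-T_r$ therefore have uniformly bounded inverses.

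Let $\Delta_r$ be the leading $r\times r$ minor of $1-T^\circ$. For large $r$ it is non-zero, because $1-T_r$ is block triangular. The formula for the determinant of a rank-one perturbation gives
\[
\Delta_{r+1}/\Delta_r=1-\big[T^\circ(1-T_r)^{-1}\big]_{r+1,r+1}=1+O(\tau_{r+1}).
\]
So $\Delta_r$ has a non-zero limit. Since $\Delta_r=\sum_{E\subset\{1,\dots,r\}}(-1)^{|E|}\det T_{EE}$, this limit is $\Delta$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let the service time and the batch size have finite means, and assume (B) or (M2). The system is stable if and only if $\rho<1$. In that case, with $b^{(\nu)}$ given by \eqref{rec} and $u^{(\nu)}=U[b^{(\nu)}]$, we have for all $i,j\ge0$
\begin{gather*}
\PP(Q_1=i,Q_2=j,\text{\rm idle})=\mathcal{C}^{-1}\sum_{\nu=0}^\infty u^{(\nu)}(i,j),\\
\mathcal{C}=\frac1{1-\rho}\sum_{\nu=0}^\infty\sum_{l=1}^2\sum_{n=0}^\infty\omega_l\,b^{(\nu)}_l(n)\neq0,
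\end{gather*}
and the probabilities with a busy server are given by \eqref{busy}. Moreover, there are $C<\infty$ and $q<1$ such that:
\begin{enumerate}
\item $\sup_{i,j}|u^{(\nu)}(i,j)|\le C^{\nu+1}/\sqrt{\nu!}$.
\item Under (ME), $\sup_{i,j}|u^{(\nu)}(i,j)|\le Cq^{\nu^2}$. Under (B), even $\sum_{i,j}|u^{(\nu)}(i,j)|\le Cq^{\nu^2}$.
\item Suppose that $\beta$ and $G$ are rational. Then each $u^{(\nu)}_l(m,m+n)$, $m\ge0$, $n\ge1$, is a finite linear combination of terms $\binom mr\binom n{r'}\gamma^{m-r}\delta^{n-r'}$ with complex $\gamma,\delta$. Each $u^{(\nu)}(m,m)$ is a finite linear combination of terms $\binom mr\gamma^{m-r}$. For $\gamma=0$ this factor means $1_{\{m=r\}}$, and likewise for $\delta=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The necessity of $\rho<1$ is Proposition \ref{nec}. Let $\rho<1$. By Proposition \ref{conv}, $b=\sum_\nu b^{(\nu)}$ converges in $\B$. Summing \eqref{rec} gives $b=Tb$ on $I$, and $b(0)=\Delta\ne0$.

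By Proposition \ref{fixed}, $u=U[b]/\Delta$ solves $u=uP$, with $u(0,0)=1$. Lemmas \ref{Ubound} and \ref{sign} give $u\ge0$. By Proposition \ref{total}, its total mass is $\Pi(1)B(1)<\infty$. Hence $P$ is positive recurrent, and the idle probabilities are proportional to $U[b]=\sum_\nu u^{(\nu)}$. The constant is fixed by the identity $B(1)=1-\rho$ of Proposition \ref{nec}.

Assertions 1 and 2 follow from Lemma \ref{Ubound} and Proposition \ref{conv}. Assertion 3 is proved in Appendix \ref{appB}.
\end{proof}

Some departure from product forms is unavoidable in this generality. By Proposition \ref{total} and \eqref{Pi},
\[
\sum_{i+j=L}u(i,j)\ge u(0,0)\,\pi_L\ge u(0,0)\,\frac\lambda\alpha\sum_{r\ge L}J_r,\qquad L\ge1 .
\]
For heavy-tailed service times this does not decay geometrically. No absolutely convergent series of terms $\gamma_i^m\delta_i^n$ with $\sup_i\max(|\gamma_i|,|\delta_i|)<1$ can then represent $u$.

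\section{Numerical example}\label{sec:num}
To compare with \cite{dim}, take single arrivals, exponential service of rate $\mu=10$, $\lambda=4$, $\alpha_1=\alpha_2=3$ and $p_1=p_2$. Then $a=2/5$ and $\rho=2/3$, and
\[
\Pi(z)=\frac{1-az}{1-\rho z},\qquad \frac1{Y_l(z)}=2+2\rho(1-z)-\frac1z,\qquad
\hat\kappa(x):=\frac{2(1-2\rho x^2)(1-\rho x)}{x(1-ax)},
\]
where $\kappa_l=\hat\kappa(x_l)$. With $\delta=\gamma x$, equation \eqref{kernel} becomes $2(1+\rho)\gamma\delta=\gamma^2+2\rho\delta^2+\gamma\delta^2$. This is the kernel equation of \cite{dim}, and it generates the same parameters:
\[
\gamma_0=\rho^2,\qquad \xi_i=x_l(\gamma_i),\qquad \delta_i=\gamma_i\xi_i,\qquad y_i=1/(2\rho\xi_i),\qquad \gamma_{i+1}=\delta_i/y_i .
\]

Let $f_i$ be the data equal to $\delta_i^n$ at $(l,n)$ and to $-\delta_i/(\rho-\delta_i)$ at $0$. Evaluating \eqref{V} by residues gives $(T\mathbf{1}_0)_l(n)=h_0\delta_0^n$ and $h_i(Tf_i)_l(n)=h_{i+1}\delta_{i+1}^n$, where
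\[
h_0=\frac{(\rho-a)\hat\kappa(\xi_0)}{2\rho^2},\qquad h_{i+1}=-\frac{\hat\kappa(\xi_{i+1})}{\hat\kappa(y_i)}\,h_i .
\]
For these parameters $\mathbf{1}_0+\sum_ih_if_i$ converges. It is a fixed point of $T$, and hence a multiple of $\sum_\nu b^{(\nu)}$.

\begin{table}[h]
\centering
\caption{The first terms for $\lambda=4$, $\mu=10$, $\alpha_1=\alpha_2=3$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$i$&0&1&2&3\\\hline
$\gamma_i$&0.444444&0.083333&0.013841&0.002252\\
$\delta_i$&0.166667&0.029412&0.004835&0.000785\\
$h_i$&1.1471&$-0.6683$&0.2176&$-0.0637$\\\hline
\end{tabular}
\end{table}

The terms in Table \ref{tab} give $0.2516$ for the probability of an empty system. They also give $u(0,1)/u(0,0)\approx0.2667$, which agrees with the exact value $\pi_1=4/15$ implied by Proposition \ref{total}.

Our coefficients differ from those in the arXiv version of \cite{dim}. There the ratio of busy to idle probabilities is taken to be $(\lambda+2\alpha_1)/\mu$ on the axes as well as in the interior. The balance equation of an idle state with exactly one empty orbit gives $(\lambda+\alpha_1)/\mu$ instead.

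\appendix
\section{Proof of Lemma \ref{Ubound}}\label{appA}
Let $g=g[b]$. By \eqref{phipsi} and \eqref{g}, $\sum_k|g_l(k)|\le C\|b\|$. Formula \eqref{uA} uses the potentials only for $m\le M+1$, and each value at most twice. In this range $|V_l|\le\|b\|$ and $|H_l|\le\sup|g_l|$. This proves the first bound.

Put $k_0=\lfloor L/2\rfloor+1$. The renewal bound for $\gamma x_l^2$ gives
\[
\sum_{\substack{m+M=L\\ m\le M+1}}|H_l(m,M)|\le\sum_{r\ge0}\Big[x_l(S)^{2k_0-1-L}\big(Sx_l(S)^2\big)^r|g_l|\Big](k_0)\le\sum_{k\ge k_0}|g_l(k)|\longrightarrow0 .
\]
On the diagonal, $|V_l(k,k)|\le\epsilon_k\|b\|$ for $k\geq1$. Off the diagonal, the terms with $n<M$ cancel in the difference, and
\begin{equation}\label{dV}
|V_l(m,M)-V_l(m+1,M-1)|\le\sum_{j\ge0}|b_l(M+j)|\,\big[w_l(m,j)+w_l(m+1,j+1)\big].
\end{equation}
If $m+M=L$ and $n=M+j$, then $m-j=L-n$. So the sum of \eqref{dV} over the line $m+M=L$ is at most
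\[
2\sum_n|b_l(n)|\,\mathcal{G}(L-n),\qquad \mathcal{G}(i):=\sum_{r\ge0}\pi_r\sum_{j\ge0}\PP(\zeta_j-j=i-r).
\]
The walk $\zeta_j-j$ has drift $(\rho-1)\alpha/\alpha_{\bl}<0$. Its expected number of visits to $i$ is therefore at most $C\,\PP(\sup_j(\zeta_j-j)\ge i)$. Hence $\mathcal{G}$ is bounded and tends to zero at $+\infty$. Dominated convergence proves the second claim.

Under (B), the sum of $|H_l(m,M)|$ over $m\le M+1$ is at most $(1-\theta_l)^{-1}\sum_k|g_l(k)|$. Since $\sum_mw_l(m,j)\le\Pi(1)$, the sum of \eqref{dV} over all $m<M$ is at most $2\Pi(1)\sum_nn|b_l(n)|\le C\|b\|$. Together with $\sum_k\epsilon_k<\infty$, this proves the last claim.\qed

\section{Proof of assertion 3 of Theorem \ref{main}}\label{appB}
Call a sequence \emph{rational} if its generating function is rational. Equivalently, its shifts span a finite-dimensional space, or it is a finite linear combination of sequences $\binom mr\gamma^{m-r}$. This class is closed under sums, products, shifts and convolutions. A rational sequence $f$ has a finite splitting $f(i+j)=\sum_r f_r(i)\tilde f_r(j)$, in which the $f_r$ are rational and the $\tilde f_r$ are shifts of $f$.

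If $\beta$ and $G$ are rational, then so are $\Pi$ and $Y_l$. Let $b\in\B$ have rational components $b_1,b_2$. We split $\pi$ in the part $n\le M$ of \eqref{V}. This writes that part as a finite sum of products $f_r(m)\,(\tilde f_r*b_l)(M)$.

In the part $n=M+j>M$ we split $b_l$. This gives a finite sum of products of a rational sequence in $M$ and the $m$-th Fourier coefficient of $\Pi\sum_{j\ge1}\tilde f_r(j)Y_l^j$. The latter function is rational and bounded on the unit circle, so its coefficients with $m\ge0$ form a rational sequence. Thus $V_l(m,M)$ is a finite sum of products of rational sequences in $m$ and in $M$. After one more splitting, the same holds for $V_l(m,m+n)$ and $V_l(m+1,m+n-1)$ in the variables $m$ and $n$.

It follows that $\phi$ and $\psi$ are rational. Their shifts span a finite-dimensional space of summable sequences, which is invariant under $f(S)$ for every $f\in\W$. It contains $g_1$ and $g_2$. On this space, $S$ and $Z=Sx_l(S)$ act as finite matrices, and
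\begin{gather*}
H_l(m,m+n)=\big[S^mZ^nx_l(S)g_l\big](1),\qquad H_l(m+1,m+n-1)=\big[S^mZ^{n-1}g_l\big](1),\\
(Tb)_l(n)=\big[Z^{n-1}\kappa_l(S)x_l(S)g_l\big](1).
\end{gather*}
The entries of the powers of a matrix are rational sequences. So $U[b]$ has the stated form, and $Tb$ has rational components. Changing the entry at $0$ preserves rationality, and the assertion follows by induction from $b^{(0)}=\mathbf{1}_0$.\qed

\end{document}
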